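# Type II chain graph models with bounded log-densities: The variation independent subclass

Claude

*Autonomous unpublished manuscript*

**Abstract.** For categorical variables, a subclass of the chain graph models of type II is known to be described by marginal log-linear parameters. We determine when these parameters can take arbitrary values. The variables may have any non-degenerate state spaces, provided that the density with respect to a product measure has a bounded logarithm. We prove that some hierarchical marginal log-linear parametrization maps the model onto a whole closed linear space if and only if the graph is *convex* and has no *crown*. Both conditions can be checked in polynomial time. When they hold, the margins of Nicolussi and Colombi have this property, and the supremum norms of the parameters and of the log-density are comparable, with constants that depend only on the number of variables. Convexity alone is necessary and sufficient for the model to be a marginal model. For categorical variables it also makes the ordinary log-linear interactions variation independent coordinates. The proofs use an extension of the smoothness theorem of Bergsma and Rudas to bounded log-densities.

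*Keywords:* chain graph models; collapsibility; marginal models; variation independence

## 1. Introduction

A chain graph displays both associations among responses and dependences of responses on explanatory variables. The models given by the Markov property of Andersson, Madigan and Perlman [1] are called graphical models of type II (GMs II), following [7]. They mix independences in the joint distribution of a chain component with independences in its margins, so the marginal log-linear parameters of [4] are a natural way to describe them. This is not always possible, since Drton [7] found a binary GM II with singularities. Building on [11, 17], Nicolussi and Colombi [15] gave a graphical condition under which a categorical GM II is obtained by setting some of these parameters to zero.

Their theorem does not say which values the remaining parameters can take. When all values are possible, the parameters can be interpreted separately, given independent priors and optimized without constraints. Bergsma and Rudas [4] proved that the parametrization of the saturated model is variation independent exactly when its margins are ordered decomposable; see also [16]. For a submodel this criterion is only sufficient. It is applied to bi-directed graphs in [14], and Evans and Richardson [10] find the acyclic directed mixed graphs for which one particular parametrization is variation independent. We know of no corresponding result for GMs II.

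We strengthen Theorem 4.1 of [15] in three ways.

- We characterize the graphs whose model has variation independent parameters. The necessity of the condition is proved for all hierarchical families of margins.
- We replace the graphical hypothesis of [15] by a weaker one, which is also necessary. This corrects Theorem 4.2 of [15].
- We allow categorical, continuous and mixed variables, with estimates that do not depend on the state spaces.

Throughout, densities are bounded away from zero and infinity relative to a product measure. This covers every strictly positive contingency table, but not dependent Gaussian variables.

The arguments draw on collapsibility [2], decomposition by complete separators [13] and the incompatibility of margins around a cycle [4, 18]. Combining an inverse function theorem in $L^\infty$ with an a priori bound is the strategy of Carlier and Laborde [5], who prescribe one-dimensional margins; here the margins overlap. Continuous analogues of marginal log-linear parameters are also discussed in [9].

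Section 2 defines the parameters and states their smoothness. Section 3 presents the GMs II and the two graphical conditions. Section 4 contains the main results, and Section 5 gives consequences for fitted models. The proofs are in the appendices.

## 2. Marginal log-linear models

Let $V$ be a set of $n$ variables. Variable $v$ takes values in a probability space $(\mathcal X_v,\mu_v)$ that contains a set $O_v$ with $0<\mu_v(O_v)<1$. Let $\mu$ be the product measure. Functions that agree almost everywhere are identified, and $\|\cdot\|$ is the essential supremum norm. We write $B_A$ for the space of bounded functions of $x_A$, and $E_A$ for integration over the variables outside $A$. The densities considered are

$$\mathcal D=\Big\{p:\ \|\log p\|<\infty,\ \int p\,d\mu=1\Big\},$$

a convex open subset of a hyperplane of $B_V$. The margin of $p$ on $A$ is $p_A=E_Ap$. In the categorical case each $\mathcal X_v$ is finite and $\mu_v$ is uniform.

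The operators

$$\Pi_L=\sum_{A\subseteq L}(-1)^{|L\setminus A|}E_A,\qquad L\subseteq V,$$

are the complementary projections of the Hoeffding decomposition [12]. They have norm at most $2^n$, and $E_A=\sum_{L\subseteq A}\Pi_L$. Hence $f\in\sum_{A\in\mathcal F}B_A$ if and only if $\Pi_Lf=0$ for every $L$ contained in no member of the family $\mathcal F$. Let $\Xi_L$ be the range of $\Pi_L$, and give $\Xi=\prod_{L\ne\varnothing}\Xi_L$ the maximum norm.

**Definition 1.** *A hierarchical family $\mathcal H$ is a sequence of subsets of $V$, called margins, that ends with $V$ and in which no margin is contained in an earlier one. For $L\neq\varnothing$, let $M(L)$ be the first margin containing $L$. The marginal parameters of $p\in\mathcal D$ are*

$$\eta_L(p)=\Pi_L\log p_{M(L)},\qquad \eta(p)=(\eta_L(p))_{L\ne\varnothing}\in\Xi. \tag{2.1}$$

We call $L$ *new* in $M(L)$. The subsets of a margin that are not new in it, including $\varnothing$, are *old*. When we build a family from a list of sets, empty sets and sets contained in an earlier one are omitted.

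For categorical variables, (2.1) gives the hierarchical and complete parameters of [4]. The next result extends Theorem 2 of that paper.

**Theorem 2.1.** *For every hierarchical family, $\eta$ is a real analytic bijection of $\mathcal D$ onto an open subset of $\Xi$, with analytic inverse. Moreover, if $\|\log p\|,\|\log q\|\le R$, then*

$$\|\log p-\log q\|\le K(n,R)\,\|\eta(p)-\eta(q)\|, \tag{2.2}$$

*where $K(n,R)$ does not depend on the state spaces.*

The proof is in Appendix A.

**Definition 2.** *A set $\mathcal P\subseteq\mathcal D$ is a marginal model for $\mathcal H$ if $\mathcal P=\eta^{-1}(\Lambda)$ for a closed linear subspace $\Lambda$ of $\Xi$. It is a variation independent marginal model if, in addition, $\eta(\mathcal P)=\Lambda$.*

**Remark 1.** The parameters that are new in $M$ correspond, by a bounded linear bijection, to the class of $\log p_M$ modulo $\sum_{A\text{ old}}B_A$. This quotient does not depend on the coding. Therefore $\eta$ changes by an invertible continuous affine map if we pass to baseline or local contrasts, or if we multiply each $\mu_v$ by a density with bounded logarithm. For a model containing all product densities, as every GM II does, both properties in Definition 2 are unaffected. Global and continuation logits are not considered here.

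## 3. Graphical models of type II

### 3.1. Graph theory

A chain graph $G$ on $V$ has directed and undirected edges and no semi-directed cycle. Its chain components are ordered so that arrows point forward. When a component $T$ is understood, $U$ is the union of the earlier components, and $W\subseteq U$ is the union of those that send an arrow into $T$. For $A\subseteq T$, we write $G_A$ for the induced undirected graph, $\mathrm{pa}(A)$ for the parents of $A$, and $\mathrm{nb}(A)$ for its neighbours outside $A$.

Let $\Gamma$ be an undirected graph. A set of vertices is *complete* if its members are pairwise adjacent; the empty set is complete. A set $N$ is *convex* if it contains every chordless path whose ends lie in $N$ [8]. Intersections of convex sets are convex.

Equivalently, $N$ is convex when every connected component $Q$ of $\Gamma-N$ has a complete set of neighbours, which is the collapsibility condition of [2]. Indeed, two non-adjacent neighbours of $Q$ are joined by a chordless path through $Q$. Conversely, a chordless path that leaves $N$ and returns supplies two such neighbours.

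A non-empty set $A$ is *prime* if $\Gamma_A$ is connected and cannot be disconnected by deleting a complete set. The maximal prime sets are the *atoms*, and every non-empty complete set lies in an atom. By [13], the atoms can be ordered as $A_1,\dots,A_r$, with $r\le n$, so that

$$S_j=A_j\cap(A_1\cup\dots\cup A_{j-1})\ \text{ is contained in an earlier atom},\qquad j\ge2. \tag{3.1}$$

### 3.2. The Markov properties

The model $\mathcal P(G)$ consists of the densities in $\mathcal D$ that satisfy, for every component $T$ and every $A\subseteq T$,

$$\begin{aligned}
&\text{(C1)}&& T\perp U\setminus W\mid W,\\
&\text{(C2a)}&& A\perp T\setminus(A\cup\mathrm{nb}(A))\mid W\cup\mathrm{nb}(A),\\
&\text{(C3b)}&& A\perp W\setminus\mathrm{pa}(A)\mid\mathrm{pa}(A).
\end{aligned}$$

For $A\subseteq T$, let $k_A=p_{W\cup A}/p_W$. For $w\in W$, let

$$N_w=\{v\in T:\ v\text{ is not a child of }w\}.$$

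A density $q\in B_{W\cup T}$ is called *Markov* if $\Pi_L\log q=0$ whenever $L\cap T$ is not complete. The three properties are equivalent, respectively, to the following.

- (M1) $p_{U\cup T}=p_U\,k_T$.
- (M2) $p_{W\cup T}$ is Markov.
- (M3) For each $w\in W$, $k_{N_w}$ does not depend on $x_w$.

The second equivalence is the Hammersley–Clifford argument. If $u,v\in T$ are not adjacent, (C2a) writes $\log p_{W\cup T}$ as a function free of $x_u$ plus a function free of $x_v$, and $\Pi_L$ annihilates both when $u,v\in L$. Conversely, (M2) is a factorization over complete sets. The third equivalence holds because $w\notin\mathrm{pa}(A)$ means $A\subseteq N_w$.

### 3.3. Convex graphs and crowns

**Definition 3.** *A chain graph is convex if, for every component $T$ and every $w\in W$, the set $N_w$ is convex in $G_T$.*

Thus $G$ fails to be convex when some chordless undirected path has all its interior vertices, of which there is at least one, but neither of its ends among the children of one vertex. This is one of the two kinds of biflag in [1]. The singular model of [7], with $2-3-4$ and $1\to3$, is the smallest case.

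**Definition 4.** *A crown consists of a cycle $v_1,\dots,v_m$ of some $G_T$, with $m\ge3$ and chords allowed, and vertices $w_1,\dots,w_m\in W$ such that*

$$N_{w_i}\cap\{v_1,\dots,v_m\}=\{v_i,v_{i+1}\},\qquad i=1,\dots,m,$$

*where $v_{m+1}=v_1$.*

A component contains no crown if it is a tree or receives arrows from at most two vertices. If $T$ is complete, every $N_w$ is convex. A crown is then a chordless cycle of length at least six in the bipartite graph that joins each $w\in W$ to the members of $N_w$.

**Theorem 3.1.** *One can decide in time polynomial in $n$ whether a chain graph is convex and, if it is, whether it has a crown.*

The proof is in Appendix B.

## 4. The variation independent subclass of GMs II

We use the margins of [15]. For a component $T$, let $\mathcal N$ consist of $\varnothing$, $T$ and all intersections of the sets $N_w$. The family $\mathcal H_{\mathrm{II}}$ lists, component after component, the margins $W\cup N$ with $N\in\mathcal N$ in order of increasing size, followed by $U\cup T$. Its parametrization is denoted by $\eta^{\mathrm{II}}$.

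Given $L\ne\varnothing$, let $T$ be the last component that meets $L$. We call $L$ *free* if

$$L\cap T\text{ is complete}\quad\text{and}\quad L\setminus T\subseteq\mathrm{pa}(L\cap T).$$

These are the interaction sets left unconstrained in [15]. Put

$$\Lambda_G=\{\xi\in\Xi:\ \xi_L=0\text{ whenever }L\text{ is not free}\}.$$

In the next two theorems, the state spaces are any fixed spaces as in Section 2.

**Theorem 4.1.** *The following are equivalent.*

(a) *$G$ is convex.*

(b) *$\mathcal P(G)=\{p\in\mathcal D:\eta^{\mathrm{II}}(p)\in\Lambda_G\}$.*

(c) *$\mathcal P(G)$ is a marginal model for some hierarchical family.*

Our main result says when every point of $\Lambda_G$ corresponds to a distribution.

**Theorem 4.2.** *The following are equivalent.*

(a) *$G$ is convex and has no crown.*

(b) *$\eta^{\mathrm{II}}$ is a bijection of $\mathcal P(G)$ onto $\Lambda_G$.*

(c) *$\mathcal P(G)$ is a variation independent marginal model for some hierarchical family.*

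*When these hold, the bijection and its inverse are analytic, and*

$$2^{-n}\|\eta^{\mathrm{II}}(p)\|\le\|\log p\|\le K_n\|\eta^{\mathrm{II}}(p)\|,\qquad p\in\mathcal P(G), \tag{4.1}$$

*where $K_n$ depends only on $n$.*

For categorical variables, the obstruction caused by a crown disappears if the free interactions are computed in larger margins. The proof uses the mixed parametrization of exponential families [3].

**Theorem 4.3.** *Let the variables be categorical and let $G$ be convex. For a free set $L$ with last component $T$, put $\lambda_L(p)=\Pi_L\log p_{W\cup T}$. Then $p\mapsto(\lambda_L(p))_{L\text{ free}}$ is an analytic bijection of $\mathcal P(G)$ onto $\prod_{L\text{ free}}\Xi_L$, with analytic inverse.*

The three theorems are proved in Appendix C.

The hypothesis of [15, Theorem 4.1] is the following: if a child $v$ has a non-complete set of neighbours, then $\mathrm{pa}(v)\subseteq\mathrm{pa}(A)$ for every non-complete $A\subseteq T$ that meets $\mathrm{nb}(v)$. This implies convexity. Otherwise, take a path as described after Definition 3, let $v$ be its second vertex, and let $A$ consist of its ends. So Theorem 4.1 contains that result.

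**Example 1.** Take the path $2-3-4-5-6$ with arrows $1\to2$ and $1\to3$. The hypothesis of [15] fails for $v=3$ and $A=\{4,6\}$. However, $N_1=\{4,5,6\}$ is convex and there is no crown, so Theorem 4.2 applies. In fact the model consists of the densities

$$p(x_1)\,p(x_4)\,p(x_5|x_4)\,p(x_6|x_5)\,p(x_3|x_1,x_4)\,p(x_2|x_1,x_3).$$

This contradicts Theorem 4.2 of [15], which asserts that the model is not smooth. The argument given there deduces non-smoothness from the vanishing of one interaction in two margins. That is not enough when one of the two constraints is redundant.

**Example 2.** Let $T=\{1,2,3\}$ be complete, with arrows $a\to1$, $b\to2$ and $c\to3$. This graph satisfies the hypothesis of [15] and is a crown. For variables with values $\pm1$, set $\eta^{\mathrm{II}}_{\{i,j\}}=\beta_{ij}x_ix_j$ and all other parameters to zero. The mean of $x_ix_j$ must then be $\tanh\beta_{ij}$. Since $x_1x_2+x_2x_3-x_1x_3\le1$, no distribution has

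$$\beta_{12}=\beta_{23}=-\beta_{13}>\operatorname{artanh}(1/3).$$

By Theorem 4.2, no other hierarchical family gives variation independence either.

**Example 3.** Let $G_T$ be the cycle $1-2-3-4-1$, with three parents whose sets of non-children are $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. The parameters are variation independent. After adding a fourth parent with non-children $\{4,1\}$, the model is still marginal, but it is not variation independent for any hierarchical family.

**Example 4.** Let $G_T$ be a star with centre $0$ and leaves $1,2,3$, each leaf having its own parent. The three margins $W\cup\{0,i,j\}$ prevent $\mathcal H_{\mathrm{II}}$ from being ordered decomposable, so the criterion of [4] does not apply to this family. The graph is convex and has no crown, so the free parameters are nevertheless variation independent.

## 5. Consequences for fitted models

Let $G$ be convex and without crowns. By Theorem 4.2, every $p\in\mathcal D$ determines a unique $\pi(p)\in\mathcal P(G)$ with the same free parameters.

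**Corollary 5.1.** *Let $G$ be convex and without crowns. If $p\in\mathcal D$, $q\in\mathcal P(G)$ and $\|\log p\|,\|\log q\|\le R$, then*

$$\|\log\pi(p)-\log p\|\le K\max_{L\text{ not free}}\|\eta^{\mathrm{II}}_L(p)\|,\qquad \|\log\pi(p)-\log q\|\le K\|\log p-\log q\|,$$

*where $K$ depends only on $n$ and $R$.*

**Proof.** By (4.1), $\|\log\pi(p)\|\le 2^nK_nR$. Apply (2.2), and use $\|\eta^{\mathrm{II}}(p)-\eta^{\mathrm{II}}(q)\|\le2^n\|\log p-\log q\|$ for the second inequality. □

Thus small constrained interactions guarantee that $p$ is close to the model. Also, a uniformly consistent estimator of the log-density can be moved into the model without loss of rate. Both conclusions persist when the numbers of categories grow, as long as $R$ stays bounded.

The two graphs fitted to the European Values Study in [15] satisfy the hypothesis of that paper, and each of their components has at most two parents. Their free parameters are therefore variation independent. This remains true if the opinion variables are recorded on a continuous scale with a bounded log-density.

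## Appendix A: Smoothness of the marginal parameters

Let $\Delta$ be a family of subsets of $V$ that is closed under taking subsets, and put $\Pi_\Delta=\sum_{L\in\Delta}\Pi_L$.

**Lemma 1.** *If $c^{-1}\le\omega\le c$ and $f=\Pi_\Delta f\in B_V$, then $\|f\|\le K(n,c)\,\|\Pi_\Delta(\omega f)\|$.*

**Proof.** Put $g=\Pi_\Delta(\omega f)$. For $S\subseteq V$, define the mixed norm $|f|_S=\|E_S(f^2)\|^{1/2}$, so that $|f|_V=\|f\|$. Let

$$f^S=\sum_{L\in\Delta,\ L\supseteq S}\Pi_Lf=\sum_{J\subseteq S}(-1)^{|J|}E_{V\setminus J}f.$$

Jensen's inequality gives $|E_{V\setminus J}f|_S\le|f|_{S\setminus J}$ for $J\subseteq S$. Hence

$$|f-f^S|_S\le\sum_{S'\subsetneq S}|f|_{S'}. \tag{A.1}$$

For $L\in\Delta$ we have $E_L(\omega f)=E_Lg$. If also $L\supseteq S$, it follows that $E_S(\omega f\,\Pi_Lf)=E_S(g\,\Pi_Lf)$. Summing over these $L$ gives $E_S(\omega ff^S)=E_S(gf^S)$.

Write $u=\{E_S((f^S)^2)\}^{1/2}$. By the Cauchy–Schwarz inequality,

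$$c^{-1}u^2\le E_S\big(\omega(f^S)^2\big)=E_S(gf^S)-E_S\big(\omega(f-f^S)f^S\big)\le\big(\|g\|+c\,|f-f^S|_S\big)u.$$

Together with (A.1), this yields

$$|f|_S\le c\|g\|+(1+c^2)\sum_{S'\subsetneq S}|f|_{S'}.$$

Induction on the size of $S$ proves the lemma. □

### Proof of Theorem 2.1

Put $\varepsilon=\|\eta(p)-\eta(q)\|$. We show, by induction along $\mathcal H$, that $\|\log p_M-\log q_M\|$ is at most $\varepsilon$ times a constant depending on $n$ and $R$. There are at most $2^n$ margins and the last is $V$, so this gives (2.2).

Let $\Delta$ be the family of old subsets of $M$. Write $\log p_M-\log q_M=f+\delta$, where $f=\Pi_\Delta f$ and $\delta$ is the sum of the differences of the new parameters. Then $\|\delta\|\le2^n\varepsilon$. We have

$$p_M-q_M=\omega(f+\delta),\qquad \omega=\int_0^1p_M^tq_M^{1-t}\,dt\in[e^{-R},e^R],$$

and so

$$\Pi_\Delta(\omega f)=\Pi_\Delta(p_M-q_M)-\Pi_\Delta(\omega\delta).$$

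Now $\Pi_\varnothing(p_M-q_M)=0$. Every other $L\in\Delta$ lies in an earlier margin $M'$, and $\Pi_L(p_M-q_M)=\Pi_L(p_{M'}-q_{M'})$ is controlled by the induction hypothesis. Lemma 1 therefore bounds $f$, which completes the induction. In particular, $\eta$ is injective.

The map $\eta$ is analytic, since it is composed of bounded linear maps and logarithms. Its derivative at $p=1$ is the isomorphism

$$D\eta(1)f=(\Pi_Lf)_{L\ne\varnothing},\qquad \int f\,d\mu=0. \tag{A.2}$$

Fix $p\in\mathcal D$ and let $p_t=1+t(p-1)$ for $t\in[0,1]$. Differentiating (2.2) gives $\|f\|\le K'\|D\eta(p_t)f\|$, with $K'$ independent of $t$. The set of $t$ for which $D\eta(p_t)$ is invertible is open and contains $0$. It is also closed, because the inverses have norm at most $K'$. Hence $D\eta(p)$ is invertible, and the analytic inverse function theorem finishes the proof. □

## Appendix B: Factorizations and graphs

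**Lemma 2.** *Let $p,q\in\mathcal D$. If $p_A=q_A$ for all $A\in\mathcal F$ and $\log p-\log q\in\sum_{A\in\mathcal F}B_A$, then $p=q$.*

**Proof.** The non-negative function $(p-q)(\log p-\log q)$ has integral zero. □

Let $A_1,\dots,A_r$ be the atoms of a graph on a subset of $T$, ordered as in (3.1). For $q\in\mathcal D$, put

$$\tilde q=q_{W\cup A_1}\prod_{j=2}^r\frac{q_{W\cup A_j}}{q_{W\cup S_j}}. \tag{B.1}$$

By (3.1) and induction on $r$, $\tilde q$ is a density with the same margins as $q$ on the sets $W\cup A_j$. By Lemma 2, $\tilde q=q$ whenever $\log q\in\sum_jB_{W\cup A_j}$.

The next lemma is a form of the collapsibility theorem of [2].

**Lemma 3.** *Let $\Gamma$ be a graph on a subset of $T$, with atoms $A_1,\dots,A_r$, and let $N$ be convex in $\Gamma$.*

(i) *An atom not contained in $N$ lies in $Q\cup\mathrm{nb}(Q)$ for some component $Q$ of $\Gamma-N$. In particular, it meets $N$ in a complete set.*

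(ii) *Let $q\in\mathcal D$ satisfy $\log q\in\sum_jB_{W\cup A_j}$. If $L\subseteq W\cup N$ and $L\cap N$ is not complete, then $\Pi_L\log q_{W\cup N}=\Pi_L\log q$.*

**Proof.** Suppose the atom $A$ meets the component $Q$. Since $\mathrm{nb}(Q)$ is complete, $A\setminus\mathrm{nb}(Q)$ is connected, and so it lies in $Q$. This proves (i).

By (i), $\log q=f_0+\sum_Qf_Q$, with $f_0\in B_{W\cup N}$ and $f_Q\in B_{W\cup Q\cup\mathrm{nb}(Q)}$. Then

$$\log q_{W\cup N}=f_0+\sum_Q\log E_{V\setminus Q}\,e^{f_Q}.$$

The set $L\cap N$ is contained in no $\mathrm{nb}(Q)$. Hence $\Pi_L$ annihilates every term except $f_0$ in both expressions. □

Fix $N\in\mathcal N$. Call a subset of $N$ *small* if it lies in some $N_w$ that does not contain $N$. A non-empty set is small exactly when it lies in a member of $\mathcal N$ properly contained in $N$. Let $\Gamma_*$ be the graph formed by the small vertices and the small edges of $G_N$.

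**Lemma 4.** *If $G$ is convex and has no crown, every atom of $\Gamma_*$ is small.*

**Proof.** Consider the sets $F_w=N\cap N_w$ that differ from $N$. Each is convex in $\Gamma_*$. To see this, let $P$ be a chordless path of $\Gamma_*$ with ends in $F_w$. A shortest path of $G_T$ that joins these ends and uses only vertices of $P$ is chordless in $G_T$, so it lies in $F_w$. Its edges are then small, and so it coincides with $P$.

Every non-empty complete set of $\Gamma_*$ is small. Otherwise, take a minimal counterexample $C$, which has at least three vertices. For each $v\in C$, some $F_w$ contains $C\setminus\{v\}$ but not $v$. Any three vertices of $C$ then give a crown.

Every chordless cycle of $\Gamma_*$ of length at least four is small. Indeed, an $F_w$ that contains two non-consecutive vertices of the cycle contains both arcs between them. So, if the cycle were not small, each of its edges would lie in an $F_w$ containing no other vertex of the cycle. This would be a crown.

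Finally, let $A$ be a non-complete atom of $\Gamma_*$. A chordal graph that is not complete has a complete separator [6], so $A$ contains a chordless cycle of length at least four. This cycle lies in some $F_w$. Thus $A\cap F_w$ is not complete, and Lemma 3(i) gives $A\subseteq F_w$. □

### Proof of Theorem 3.1

Convexity is tested by computing the components of each $G_T-N_w$ and their neighbours. Suppose that $G$ is convex. We claim that it has a crown if and only if some component contains a path $v_1-v_2-v_3$, and there are $w_1,w_2\in W$, such that:

1. $N_{w_1}$ and $N_{w_2}$ meet $\{v_1,v_2,v_3\}$ in $\{v_1,v_2\}$ and $\{v_2,v_3\}$, respectively;
2. some path $P$ of $G_T$ from $v_3$ to $v_1$ has no interior vertex in $N_{w_1}\cup N_{w_2}$, and each of its edges lies in some $N_w$ that omits $v_2$.

A crown has these properties. Conversely, choose $P$ shortest and close it into a cycle through $v_2$.

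Suppose that some $N_w$ omitting $v_2$ contains two non-consecutive vertices $u,u'$ of $P$, with $u$ first. Consider the arc of the cycle from $u$ to $u'$ through $v_2$. A shortest path of $G_T$ from $u$ to $u'$ on the vertices of this arc lies in $N_w$, so it avoids $v_2$. It therefore has an edge from the part of $P$ ending at $u$ to the part starting at $u'$. This edge lies in $N_w$ and shortens $P$, a contradiction.

Hence every $N_w$ that omits $v_2$ and contains an edge of $P$ meets the cycle in that edge only, and we have a crown. The criterion requires at most $n^5$ connectivity tests. □

## Appendix C: Proofs of the main results

Let $p\in\mathcal P(G)$. Let $L$ be a set that is not free, with last component $T$, and put $C=L\cap T$. At least one of the following cases applies, and (M1)–(M3) give

$$\begin{aligned}
\Pi_L\log p_{U\cup T}&=0&&\text{if }L\not\subseteq W\cup T,\\
\Pi_L\log p_{W\cup T}&=0&&\text{if }C\text{ is not complete},\\
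\Pi_L\log p_{W\cup N}&=0&&\text{if }w\in L\cap W\text{ and }C\subseteq N\subseteq N_w.
\end{aligned}\tag{C.1}$$

For the last line, note that $\log p_{W\cup N}=\log p_W+\log k_N$, where the first term is free of $x_C$ and the second is free of $x_w$.

We also use a simple observation. If a density $p\in\mathcal D\cap B_{W\cup T}$ has $p_W=1$, then $k_T=p$ and the conditional densities of all other components equal $1$. Such a density belongs to $\mathcal P(G)$ as soon as (M2) and (M3) hold at $T$.

**Lemma 5.** *If $\mathcal P(G)=\eta^{-1}(\Lambda)$ for a hierarchical family and a closed linear subspace $\Lambda$, then $\Lambda=\Lambda_G$.*

**Proof.** Let $L$ be free, with last component $T$, and let $f\in\Xi_L$. For small $t$, the density $1+tf$ satisfies (M2), because $L\cap T$ is complete. Its conditional margin on $N_w$ equals $1$ unless $L\cap T\subseteq N_w$, in which case $w\notin L$. So (M3) holds, and $1+tf\in\mathcal P(G)$. Differentiating at $t=0$ and using (A.2), we get $\Lambda_G\subseteq\Lambda$.

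Conversely, let $\xi\in\Lambda$. By Theorem 2.1, $p_t=\eta^{-1}(t\xi)$ exists for small $t$. It lies in $\mathcal P(G)$ and equals $1+t\sum_L\xi_L+O(t^2)$. Thus $\Pi_L\log(p_t)_M=t\xi_L+O(t^2)$ for every $M\supseteq L$. By (C.1), $\xi_L=0$ if $L$ is not free. □

In the two necessity arguments below, Remark 1 allows us to assume that $\mu_v(O_v)=1/2$ for all $v$. We then put $\sigma_v=1$ on $O_v$ and $\sigma_v=-1$ elsewhere, and write $\sigma_A=\prod_{v\in A}\sigma_v$.

### Proof of Theorem 4.1

*(a) implies (b).* Every member of $\mathcal N$ is convex. Let $L$ have last component $T$, and put $C=L\cap T$. If $L\not\subseteq W\cup T$, then $M(L)=U\cup T$. Otherwise $M(L)=W\cup\overline C$, where $\overline C$ is the smallest member of $\mathcal N$ containing $C$.

Suppose that $p\in\mathcal P(G)$. By Lemma 3(ii), $p_{W\cup N}$ is Markov for every $N\in\mathcal N$. Moreover, $C\subseteq N_w$ implies $\overline C\subseteq N_w$. Together with (C.1), these facts give $\eta^{\mathrm{II}}(p)\in\Lambda_G$.

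Conversely, suppose that $\eta^{\mathrm{II}}(p)\in\Lambda_G$, and fix $T$. We prove by induction on $N\in\mathcal N$ that:

1. $p_{W\cup N}$ is Markov;
2. $k_N$ does not depend on $x_w$ if $N\subseteq N_w$.

Both are trivial for $N=\varnothing$. For $N\ne\varnothing$, put $q=p_{W\cup N}$ and let $N'$ range over the members of $\mathcal N$ properly contained in $N$. Then

$$\log q=\lambda+\sum_{N'}f_{N'},\qquad f_{N'}\in B_{W\cup N'}, \tag{C.2}$$

where $\lambda$ is the sum of the parameters that are new in $W\cup N$. Only free sets contribute to $\lambda$.

To prove 1, form $\tilde q$ as in (B.1) from the atoms $A_j$ of $G_N$. For each $N'$, both $\log\tilde q_{W\cup N'}$ and $\log q_{W\cup N'}$ belong to $\sum_jB_{W\cup(A_j\cap N')}$. For the first this follows from Lemma 3(ii), and for the second from the induction hypothesis. The two densities have the same margins on these sets, so they are equal by Lemma 2.

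Thus $q$ and $\tilde q$ have the same margins on all the sets $W\cup A_j$ and $W\cup N'$. By (C.2) and Lemma 2, $q=\tilde q$, and so Lemma 3(ii) applies to $q$. Now let $L\subseteq W\cup N$ with $L\cap T$ not complete. If $L$ is new, then $\Pi_L\log q=0$ by assumption. Otherwise $L\subseteq W\cup N'$ for some $N'$, and

$$\Pi_L\log q=\Pi_L\log q_{W\cup N'}=0.$$

To prove 2, note that $\lambda$ does not depend on $x_w$, because no free subset of $W\cup N$ that meets $N$ contains $w$. Compare $k_N$ at two values of $x_w$, with the other variables of $W$ fixed. By (C.2), the difference of the two logarithms is a sum of functions of the $x_{N'}$. By the induction hypothesis, the two densities have the same margin on every $N'$. Lemma 2 shows that they coincide, for almost every choice of the values.

Taking $N=T$ and $N=N_w$ gives (M2) and (M3). Finally, no set that meets both $T$ and $U\setminus W$ and lies in $U\cup T$ is free. Hence $\log p_{U\cup T}\in B_U+B_{W\cup T}$. Lemma 2, applied to $p_{U\cup T}$ and $p_Uk_T$, gives (M1).

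*(b) implies (c).* This is immediate.

*(c) implies (a).* Suppose that $G$ is not convex. Take a chordless path $u_0,\dots,u_m$ in a component, with $m\ge2$, whose ends are its only vertices in $N_w$. Put

$$\phi=\frac{1+\sigma_w}{2}\sum_{j=1}^m\sigma_{u_{j-1}}\sigma_{u_j},\qquad \xi=(\Pi_L\phi)_{L\ne\varnothing}.$$

Every edge of the path contains a child of $w$, so $\xi\in\Lambda_G$.

Let $Z=\{w,u_0,\dots,u_m\}$. Apply Theorem 2.1 to the binary variables $\sigma_v$, $v\in Z$, with the margins $M\cap Z$, $M\in\mathcal H$. For small $t$, it gives a density

$$p_t=1+t\phi+O(t^2)$$

that depends only on these signs and has parameters $t\xi$. Viewed as a density on $V$, it satisfies $\eta(p_t)=t\xi$. Hence $p_t\in\mathcal P(G)$ by Lemma 5.

By (M2), the signs along the path form a Markov chain given $\sigma_w$. In a binary Markov chain, the correlation of the ends is the product of the successive correlations. It therefore equals $t^m+O(t^{m+1})$ given $\sigma_w=1$, and $O(t^{2m})$ given $\sigma_w=-1$. Since $u_0,u_m\in N_w$, this contradicts (M3). □

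### Proof of Theorem 4.2

*(a) implies (b) and (4.1).* The left inequality in (4.1) follows from (2.1). For the right one, let $p\in\mathcal P(G)$. We bound $\|\log p_M\|$ by induction along $\mathcal H_{\mathrm{II}}$. Let $b$ bound this norm for all margins before $M$, with $b=0$ at the start.

Suppose that $M=W\cup N$ with $N\in\mathcal N$, and put $q=p_M$. Write $\log q=\ell+\lambda$, where $\lambda$ is the sum of the new parameters, so that $\|\lambda\|\le2^n\|\eta^{\mathrm{II}}(p)\|$.

The density $q$ is Markov. Hence, for every old set $L$ that contributes to $\ell$, the set $L\cap T$ is empty or is complete and small. It follows that $\ell\in\sum_jB_{W\cup A_j}$, where $A_1,\dots,A_r$ are the atoms of $\Gamma_*$. If $\Gamma_*$ has no vertices, take $r=1$ and $A_1=\varnothing$.

Put $q^*=e^\ell/\int e^\ell\,d\mu$. Then $\|\log q^*-\log q\|\le2\|\lambda\|$, and the same inequality holds for every margin of these two densities. By Lemma 4, each $W\cup A_j$ is empty or lies in an earlier margin. So the logarithms of the margins of $q^*$ on $W\cup A_j$ and $W\cup S_j$ are bounded by $b+2\|\lambda\|$. Since $q^*$ equals its own product (B.1),

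$$\|\log q\|\le(2r-1)(b+2\|\lambda\|)+2\|\lambda\|\le2n\big(b+2^{n+1}\|\eta^{\mathrm{II}}(p)\|\big).$$

For the remaining margins $M=U\cup T$, (M1) gives $\|\log p_M\|\le3b$. There are at most $2^n$ margins, so (4.1) follows.

By Theorems 2.1 and 4.1, $\eta^{\mathrm{II}}(\mathcal P(G))$ is a non-empty open subset of $\Lambda_G$. It is also closed. Indeed, suppose that $p_\nu\in\mathcal P(G)$ and $\eta^{\mathrm{II}}(p_\nu)\to\xi\in\Lambda_G$. The functions $\log p_\nu$ are bounded by (4.1), and so they form a Cauchy sequence by (2.2). The limit density has parameters $\xi$, and it lies in $\mathcal P(G)$ by Theorem 4.1. Since $\Lambda_G$ is connected, the image is all of $\Lambda_G$. Injectivity and analyticity come from Theorem 2.1.

*(b) implies (c).* This follows from the injectivity of $\eta^{\mathrm{II}}$ on $\mathcal D$.

*(c) implies (a).* By Theorem 4.1, $G$ is convex. By Lemma 5, $\eta(\mathcal P(G))=\Lambda_G$. Suppose that there is a crown, and write

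$$Z=\{v_1,\dots,v_m\},\qquad Y=\{w_1,\dots,w_m\},\qquad e_i=\{v_i,v_{i+1}\}.$$

We construct densities in the model whose parameters stay bounded while their logarithms do not.

*Step 1: a family in the model.* Let $\mathcal C$ be the family of non-empty complete subsets of $Z$ of even size. Consider the densities

$$q\propto\exp\sum_{C\in\mathcal C}\beta_C\sigma_C,\qquad \beta\in\mathbb R^{\mathcal C}.$$

They are invariant under reversal of all signs. So their one-dimensional margins equal $1$, and $q_{e_i}=1+\rho_i\sigma_{e_i}$ with $|\rho_i|<1$.

Let $\gamma_0$ be the indicator that $\sigma_{w_j}=1$ for all $j$. For $i=1,\dots,m$, let $\gamma_i$ be the indicator that $\sigma_{w_j}=-1$ for $j=i$ only. Define $p^q$ by

$$\log p^q=\gamma_0\log q+\sum_{i=1}^m\gamma_i\log q_{e_i}.$$

This is a Markov density whose margin on $W$ is $1$. Its conditional margin on $N_{w_i}$ is $q_{e_i}$ if $\gamma_0+\gamma_i=1$, and it is $1$ otherwise. The function $\gamma_0+\gamma_i$ does not depend on $x_{w_i}$, and $p^q$ does not depend on $x_{W\setminus Y}$. Hence (M3) holds and $p^q\in\mathcal P(G)$.

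For a margin $M\supseteq Y$, with $A=M\cap Z$, we have

$$\log p^q_M=\gamma_0\log q_A+\sum_i\gamma_i\log q_{e_i\cap A}, \tag{C.3}$$

and $q_{e_i\cap A}=1$ unless $e_i\subseteq A$.

*Step 2: the induced parameters.* The sets $M\cap Z$, for $M\in\mathcal H$ containing $Y$, give a hierarchical family on $Z$. Its first member containing a non-empty set $C$ is $A(C)=M(C\cup Y)\cap Z$. Define real numbers $\theta_C(q)$ by

$$\Pi_C\log q_{A(C)}=\theta_C(q)\,\sigma_C.$$

By Theorem 2.1 these numbers determine $q$. By symmetry they vanish when $|C|$ is odd.

Since $\Pi_Y\gamma_0=2^{-m}\sigma_Y$ and $\Pi_Y\gamma_i=-2^{-m}\sigma_Y$, formula (C.3) gives

$$\eta_{C\cup Y}(p^q)=2^{-m}\sigma_{C\cup Y}\times
\begin{cases}\theta_C(q)-\operatorname{artanh}\rho_i,&\text{if }C=e_i,\\ \theta_C(q),&\text{if }C\text{ is none of the }e_i.\end{cases}$$

The set $C\cup Y$ is not free if $C$ is not complete or if $C=e_i$. Consequently,

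$$\theta_C(q)=0\quad(C\notin\mathcal C),\qquad \theta_{e_i}(q)=\operatorname{artanh}\rho_i. \tag{C.4}$$

Thus $\beta\mapsto(\theta_C)_{C\in\mathcal C}$ is a continuous injection of $\mathbb R^{\mathcal C}$ into itself. Its image is open, by invariance of domain.

The map is not surjective. Indeed, $\prod_i\sigma_{e_i}=1$ implies $\sigma_{e_1}+\dots+\sigma_{e_{m-1}}-\sigma_{e_m}\le m-2$, and hence

$$\rho_1+\dots+\rho_{m-1}-\rho_m\le m-2.$$

By (C.4), this restricts the $\theta_{e_i}$. We can therefore choose densities $q_\nu$ in the family such that $\theta(q_\nu)$ converges to a point outside the image. Necessarily $\|\log q_\nu\|\to\infty$. By (C.4), the $\rho_i$ stay away from $\pm1$ along this sequence.

*Step 3: all parameters stay bounded.* Let $q=q_\nu$. The parameter $\eta_L(p^q)$ vanishes unless $L\subseteq Z\cup Y$. For such an $L$, put $M=M(L)$, $A=M\cap Z$ and $C=L\cap Z$. There are three cases.

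- Suppose that $M$ omits some $w_j$. On the event $\sigma_{w_j}=-1$ we have $p^q\ge1-|\rho_j|$. Hence $(1-|\rho_j|)/2\le p^q_M\le2^m$, and $\eta_L$ is bounded.
- Suppose that $M\supseteq Y$ and $C\ne\varnothing$. Then $M=M(C\cup Y)$, so $A=A(C)$. By (C.3), $\eta_L$ is bounded in terms of $\theta_C(q)$ and the $\|\log q_{e_i}\|$.
- Suppose that $M\supseteq Y$ and $C=\varnothing$. Then $M$ is the first margin containing $Y$. All non-constant coefficients of $\log q_A$ are therefore among the $\theta$'s. So $\log q_A$ is bounded, and (C.3) bounds $\eta_L$.

The vectors $\eta(p^{q_\nu})$ are thus bounded. They lie in a finite-dimensional space, since their entries are functions of the signs. A subsequence converges to a point of $\Lambda_G=\eta(\mathcal P(G))$. By the continuity of $\eta^{-1}$, the functions $\log p^{q_\nu}$ are bounded along this subsequence. But $p^{q_\nu}=q_\nu$ on the event $\gamma_0=1$, which contradicts $\|\log q_\nu\|\to\infty$. □

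### Proof of Theorem 4.3

By (M1), a member of $\mathcal P(G)$ is the product of its conditional densities $k_T$. These can be chosen separately, subject to (M2) and (M3), and $\lambda_L(p)=\Pi_L\log k_T$. It is therefore enough to treat one component.

Let $F$ be the sum of the spaces $\Xi_L$ over the free sets with last component $T$. Let $F'$ be the sum of the $\Xi_L$ over all other non-empty $L\subseteq W\cup T$ for which $L\cap T$ is complete, possibly empty.

Assume (M2). By Lemma 3(ii), $k_{N_w}$ is Markov. By Lemma 2, for each $x_W$ it is determined by its margins on complete sets. So (M3) holds exactly when $k_C$ is free of $x_w$ for every $w\in W$ and every complete $C\subseteq N_w$. These conditions, together with $E_Wk_T=1$, say that $k_T$ has integral one and is orthogonal to $F'$ in $L^2(\mu)$.

The admissible conditional densities are therefore the functions

$$k_T=\frac{e^{\lambda+\ell}}{\int e^{\lambda+\ell}\,d\mu},\qquad\lambda\in F,\ \ell\in F',$$

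for which $\ell$ is a critical point of $\ell\mapsto\log\int e^{\lambda+\ell}\,d\mu$ on $F'$.

The space $F'$ is finite-dimensional, and its non-zero elements have mean zero. Hence this function has a positive definite Hessian and tends to infinity with $\|\ell\|$. For each $\lambda\in F$ it has exactly one critical point, which is analytic in $\lambda$ by the implicit function theorem. □
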